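\documentclass[12pt]{amsart}
\usepackage{amssymb}

\def\e{\mathrm{e}}
\def\E{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}
\def\Kb{\overline{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[The value of a short-rate forecast]{The Value of a Short-Rate Forecast in a Nearly Critical Consumption Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The owner of a bank account consumes on an infinite horizon, has power utility with exponent $\alpha\in(0,1)$, and always knows the short-rate $h$ units of time ahead. We ask what this forecast is worth when the discount factor exceeds by a small $\eps$ the level at which the value becomes infinite. In the Vasicek model we find the leading term of the value function as $\eps\downarrow0$, for every choice of $h=h(\eps)$. It passes from order $\eps^{\alpha-1}$ to order $\eps^{-1}$ through three phases. The value of perfect foresight is reached abruptly, with a Gaussian profile, when $h$ is an explicit multiple of $\log(1/\eps)$. In the invariant interval model we find the growth exponent and the position of this threshold.
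\end{abstract}

\maketitle

\section{Introduction}

Consider a bank account whose short-rate solves
\begin{equation}\label{r}
dr_t=\mu(r_t)dt+\sigma(r_t)dW_t,
\end{equation}
where $W$ is a Brownian motion. Let $(\F_t)$ be the filtration generated by $r_0$ and $W$. An owner who starts with $v>0$ and consumes at a rate $C\ge0$ has the wealth
$$
dV_t=(r_tV_t-C_t)dt,\qquad V_0=v,
$$
until the time $\tau_A$ at which $V$ vanishes. For $\alpha\in(0,1)$ and a discount factor $\gamma\in\mathbb{R}$, his payoff from the initial rate $r$ is
\begin{equation}\label{J}
\E^r\int_0^{\tau_A}\e^{-\gamma t}C_t^\alpha dt .
\end{equation}

Synowiec \cite{Syn} maximizes \eqref{J} over adapted $C$ (his Problem A). He also treats an owner who may trade zero-coupon bonds priced under $\Pb$ (his Problem C). Under his hypotheses the two value functions are $K(r)v^\alpha$ and $N^{1-\alpha}(r)v^\alpha$, where
$$
N(r)=\E^r\int_0^\infty \e^{\frac1{1-\alpha}(-\gamma t+\alpha R_t)}dt,\qquad R_t=\int_0^tr_udu,
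$$
and the bound $K\le N^{1-\alpha}$ drives his construction of $K$.

The integral in the definition of $N$ has a second meaning. Raised to the power $1-\alpha$, it is the value of a unit of wealth to an owner who has no bonds but knows the whole path of the short-rate. With the account as the only asset such knowledge creates no arbitrage, and it is natural to give the owner only a part of it.

\bigskip
\noindent\textbf{Problem D} For $h\in[0,\infty]$, let $K_h(r)v^\alpha$ be the supremum of \eqref{J} over all consumption rates that are progressively measurable for $(\F_{t+h})_{t\ge0}$. How does $K_h$ grow with the length $h$ of the forecast? How long must the forecast be to do as well as perfect foresight?

\bigskip
It is elementary that $K_0\le K_h\le K_\infty\le N^{1-\alpha}$, so no forecast is better than the bond market. In the two main examples of \cite{Syn}, the Vasicek and the invariant interval models, all the $K_h$ are finite exactly when $\gamma$ exceeds one and the same number $\gamma_A$, while $N$ is finite exactly when $\gamma$ exceeds a larger number $\gamma_C$. We study Problem D in these models as $\eps=\gamma-\gamma_A\downarrow0$. In this limit the gain from foresight is unbounded.

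For the Vasicek model $dr_t=(a-br_t)dt+\sigma dW_t$ put
$$
h_*=\frac{2b^2}{\alpha^2\sigma^2}\log\frac1\eps .
$$
We prove that if $\eps\downarrow0$ and $\sqrt{h/h_*}\to\rho$, then
\begin{equation}\label{exponent}
\frac{\log K_h(r)}{\log(1/\eps)}\longrightarrow
\begin{cases}
1-\alpha+\frac{\alpha}{1-\alpha}\rho^2,& 0\le\rho\le1-\alpha,\\
\rho(2-\rho),& 1-\alpha\le\rho\le1,\\
1,&\rho\ge1 .
\end{cases}
\end{equation}
Theorem \ref{t-vas} gives $K_h(r)$ itself up to a factor $1+o(1)$, in each phase and across both transitions. Inside the first phase the forecast multiplies the value by $\e^{(\gamma_C-\gamma_A)h}$. Thus the gap between the critical discount factors of Problems A and C is the rate at which a forecast gains value. The ratio $K_h/K_\infty$ rises from $0$ to $1$ in a window of width of order $\sqrt{h_*}$ around $h_*$. Theorem \ref{t-int} gives the analogues of \eqref{exponent} and of $h_*$ for the invariant interval model.

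The case $h=0$ has been developed further in \cite{Try}, \cite{GW} and \cite{GHH}. The last paper characterizes finiteness of the value for a factor with finitely many states, and we claim no novelty for the threshold $\gamma_A$ at $h=0$. Information on a single future value of the interest rate is valued in \cite{DS}, for logarithmic utility of terminal wealth. A moving forecast appears in an optimal stopping problem in \cite{ERZ}. The closest model that we know is the discrete-time consumption problem with look-ahead in \cite{NRBV}. The theorems there concern random income, with no interest and no discounting, and the gain is at most linear in the length of the forecast.

The closest result that we know comes from queueing. In heavy traffic, a look-ahead of logarithmic length is sufficient \cite{SSX} and necessary \cite{Xu} to match the performance obtained with full knowledge of the future. The first transition in \eqref{exponent} is of the same kind as freezing in the random energy model \cite{Der} and in sums of independent random exponentials \cite{BBM}. Those models involve no control, and we do not use their results.

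With a forecast the state is a whole segment of the path, so the ordinary differential equation of \cite{Syn} is not available. We work instead with an exact identity between two moments of the conditional value (Theorem \ref{t-id}).

\section{Preliminaries}

We assume that \eqref{r} has a unique strong solution in an invariant interval $\mathcal O$. Write $q=1/(1-\alpha)$, let $\|\cdot\|$ be the norm of $L^q(0,\infty)$, and set
$$
X_t=\e^{-\gamma t+\alpha R_t},\qquad S_t=\|X\chi_{[0,t]}\|,\qquad W^t=W_{t+\cdot}-W_t .
$$
By a \textit{plan} we mean an $(\F_{t+h})$-progressively measurable process $x\ge0$ with $\int_0^\infty x_tdt\le1$. The substitution $x_t=v^{-1}\e^{-R_t}C_t\chi_{\{t<\tau_A\}}$ gives
$$
K_h(r)=\sup_x\E^r\int_0^\infty X_tx_t^\alpha dt .
$$
By H\"older's inequality with its equality case, and by Jensen's inequality,
$$
K_0(r)\le K_h(r)\le K_\infty(r)=\E^rS_\infty\le(\E^rS_\infty^q)^{1/q}=N^{1-\alpha}(r).
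$$
From now on the letters $c$ and $C$ denote positive constants.

Let $h<\infty$, and freeze $r_0=r$ and the initial forecast $W|_{[0,h]}=\omega$. A plan then becomes a process adapted to $W^h$. Let $\mathsf w(r,\omega)$ be the supremum of the expected payoffs of such processes. They form a separable subset of $L^1(dt\otimes d\Pb)$, on which the payoff is lower semicontinuous by Fatou's lemma. So the supremum may be taken over a fixed countable family. Consequently $\mathsf w$ is measurable, and nearly optimal plans can be chosen measurably in $(r,\omega)$. Put
$$
w_t=\mathsf w(r_t,W^t|_{[0,h]}),\qquad w=w_0 .
$$
We call $w$ the \textit{conditional value}. For $h=\infty$ put $w_t=\|X_{t+\cdot}/X_t\|$.

In both cases $\E(w_t|\F_t)=K_h(r_t)$. Given $\F_{t+h}$, the best payoff obtainable after time $t$ from a budget $y$ is $y^\alpha X_tw_t$. Joining plans at a time $\delta>0$, we get
\begin{equation}\label{DP}
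w=\operatorname*{ess\,sup}_x\E\Big(\int_0^\delta X_tx_t^\alpha dt+\Big(1-\int_0^\delta x_tdt\Big)^\alpha X_\delta w_\delta\,\Big|\,\F_h\Big).
\end{equation}

\begin{lemma}\label{l-dp}
For $h\in[0,\infty]$ and $\delta>0$,
\begin{align}
w^q&\ge\int_0^\delta\E(X_t|\F_h)^qdt+\E(X_\delta w_\delta|\F_h)^q,\label{low}\\
w&\le\E\big((S_\delta^q+X_\delta^qw_\delta^q)^{1/q}\big|\F_h\big).\label{up}
\end{align}
If $h<\infty$ and $Z=X_hK_h(r_h)$, then
\begin{equation}\label{sand}
\max\{S_h,Z\}\le w\le S_h+Z .
\end{equation}
\end{lemma}

\noindent\textbf{Proof} H\"older's inequality inside the expectation in \eqref{DP} gives \eqref{up}. For \eqref{low}, restrict \eqref{DP} to $\F_h$-measurable plans and use the equality case of H\"older's inequality. The choice $\delta=h$ gives \eqref{sand} for $h>0$, and for $h=0$ we have $w=Z$. $_\square$

\section{An identity for the conditional value}

We use two hypotheses. A superscript $\nu$ means that $r_0$ has the law $\nu$ and is independent of $W$.

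\smallskip\noindent\textbf{(H.1)} There are a probability measure $\nu$ on $\mathcal O$ and a number $\gamma_A$ such that, for all $t\ge0$ and all Borel $g\ge0$,
$$
\E^\nu\e^{\alpha R_t}g(r_t)=\e^{\gamma_At}\int g\,d\nu .
$$

\noindent\textbf{(H.2)} Under $\Pb^\nu$, all exponential moments of $\sup_{t\le1}|r_t|$ are finite.

\smallskip
Write $\eps=\gamma-\gamma_A$ and $\Kb_h=\int K_hd\nu=\E^\nu w$.

\begin{theorem}\label{t-id}
Assume \textbf{(H.1)} and \textbf{(H.2)}, and let $h\in[0,\infty]$. Then $\Kb_h<\infty$ if and only if $\eps>0$. In that case
\begin{equation}\label{rough}
(q\eps)^{-1/q}\le\Kb_h\le\frac{\E^\nu S_1}{1-\e^{-\eps}}
\end{equation}
and
\begin{equation}\label{id}
q\eps\,\Kb_h=\E^\nu w^{1-q}.
\end{equation}
\end{theorem}

\noindent\textbf{Proof} \textbf{Step 1.} Since $\E^\nu X_t=\e^{-\eps t}$, deterministic plans give $\Kb_h\ge\|\e^{-\eps\cdot}\|$. This is infinite for $\eps\le0$ and equals $(q\eps)^{-1/q}$ for $\eps>0$. The triangle inequality, the Markov property and \textbf{(H.1)} give
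\begin{equation}\label{blocks}
\E^\nu S_t\le\sum_{0\le n<t}\E^\nu\big(X_n\E^{r_n}S_1\big)=\sum_{0\le n<t}\e^{-\eps n}\,\E^\nu S_1 .
\end{equation}
With $t=\infty$ this proves \eqref{rough}. From now on $\eps>0$. By \textbf{(H.1)},
\begin{equation}\label{drop}
\E^\nu(w-X_\delta w_\delta)=(1-\e^{-\eps\delta})\Kb_h .
\end{equation}

\smallskip\textbf{Step 2.} Let $m=\E(X_\delta w_\delta|\F_h)$. Since $w^q-m^q\le qw^{q-1}(w-m)$, inequality \eqref{low} yields
$$
w-m\ge\frac\delta q\,w^{1-q}\,\E\big(\min_{t\le\delta}X_t\big|\F_h\big)^q .
$$
The last factor increases to $1$ as $\delta\downarrow0$. By \eqref{drop} and monotone convergence, $q\eps\Kb_h\ge\E^\nu w^{1-q}$.

\smallskip\textbf{Step 3.} Let $g(r)=\E^rw^{1-q}$. The plan $\chi_{[0,1]}$ shows that $w\ge\E(\min_{t\le1}X_t|\F_h)$. Hence $g\in L^2(\nu)$, by Jensen's inequality and \textbf{(H.2)}. From \eqref{up}, \eqref{drop} and the concavity of the $q$-th root,
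$$
(1-\e^{-\eps\delta})\Kb_h\le\frac1q\E^\nu S_\delta^q(X_\delta w_\delta)^{1-q}=\frac\delta q\,\E^\nu\Theta_\delta X_\delta g(r_\delta),
$$
where $\Theta_\delta=\delta^{-1}\int_0^\delta(X_t/X_\delta)^qdt$. By \textbf{(H.1)} we have $\E^\nu X_\delta g(r_\delta)\le\E^\nu w^{1-q}$ and
$$
\big|\E^\nu(\Theta_\delta-1)X_\delta g(r_\delta)\big|^2\le\E^\nu\big(X_\delta(\Theta_\delta-1)^2\big)\int g^2d\nu .
$$
The right-hand side tends to $0$ as $\delta\downarrow0$, by \textbf{(H.2)} and dominated convergence. Thus $q\eps\Kb_h\le\E^\nu w^{1-q}$. $_\square$

\begin{remark}
For $h=0$, \eqref{id} is formally the HJB equation of \cite{Syn} integrated against $\nu$. For $h=\infty$ it is an analogue of the moment recursion for exponential functionals of L\'evy processes (see \cite{BY}).
\end{remark}

\section{Vasicek model}\label{s-vas}

In this and the next two sections
$$
dr_t=(a-br_t)dt+\sigma dW_t,\qquad b,\sigma>0 .
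$$
Put
$$
\kappa=\frac\alpha b,\qquad\theta=\frac{\alpha\sigma}b,\qquad\gamma_A=\frac{\alpha a}b+\frac{\theta^2}2,\qquad\gamma_C=\frac{\alpha a}b+\frac{q\theta^2}2,
$$
$$
M_t=\e^{\theta W_t-\theta^2t/2},\qquad\nu=\mathcal N\Big(\frac{2a+\sigma\theta}{2b},\frac{\sigma^2}{2b}\Big),\qquad\phi(r)=\frac{\e^{\kappa r}}{\int\e^{\kappa y}\nu(dy)} .
$$
From $bR_t=at+\sigma W_t+r_0-r_t$ we get the factorization (compare \cite{HS})
\begin{equation}\label{fact}
X_t=\e^{-\eps t}M_t\,\phi(r_0)/\phi(r_t).
\end{equation}
The density $M_t$ replaces $a$ by $a+\sigma\theta$, and the resulting process has the stationary law $\phi\,d\nu$. This proves \textbf{(H.1)}. Hypothesis \textbf{(H.2)} holds because $(r_t)$ is a continuous Gaussian process. Note also that $\log X_t$ is Gaussian with mean $-(\eps+\theta^2/2)t+O(1)$ and variance $\theta^2t+O(1)$. So $N(r)<\infty$ if and only if $\gamma>\gamma_C$.

Two auxiliary objects enter the constants. For $\beta\in[1,q]$, let $Y^{(\beta)}$ be the process $\e^{-\gamma_At+\alpha R_t}$ computed with $W_t-(\beta-1)\theta t$ in place of $W_t$. By \eqref{fact},
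\begin{equation}\label{decay}
t^{-1}\log Y^{(\beta)}_t\to-(\beta-\tfrac12)\theta^2<0\qquad\text{a.s.},
\end{equation}
so $\|Y^{(\beta)}\|<\infty$ a.s. Next, for a deterministic $0\le\xi\in L^q(0,\infty)$ and a number $m\ge0$, let
$$
U(\xi,m)=\sup_x\Big\{\E\int_0^\infty\xi_tx_t^\alpha dt+m\lim_{T\to\infty}\E M_T\Big(1-\int_0^Tx_tdt\Big)^\alpha\Big\},
$$
where $x$ runs over the plans adapted to $W$, with no forecast. The limit exists because the expectation does not increase with $T$. One may think of $\xi$ as the known part of the future, and of $mM_T$ as the value of what is saved for the unknown part. The function $U$ is positively homogeneous of degree one, and H\"older's inequality gives
\begin{equation}\label{U}
\begin{gathered}
\max\{\|\xi\|,m\}\le U(\xi,m)\le\|\xi\|+m,\\
|U(\xi,m)-U(\xi',m')|\le\|\xi-\xi'\|+|m-m'| .
\end{gathered}
\end{equation}
Define
$$
c_0=(1-\alpha)^{1-\alpha}\e^{(\gamma_C-\gamma_A)/(2b)},\qquad c_\infty=\frac1q\E^\nu\|Y^{(1)}\|^{1-q},
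$$
$$
H(\beta)=\frac1q\int_{\mathbb R}\e^{(\beta-1)y}\,\E^\nu\Big(U\big(Y^{(\beta)},\phi(r_0)\e^y\big)^{1-q}\Big)dy,\qquad1<\beta<q .
$$
These numbers are positive and finite (see Lemma \ref{l-f}). Finally, let
$$
L=\log\frac1\eps,\qquad s=\theta\sqrt h,\qquad\rho=\frac s{\sqrt{2L}}=\sqrt{\frac h{h_*}},\qquad z_p=\frac L{ps}-\frac{ps}2,
$$
with $z_p=+\infty$ for $h=0$ and $z_p=-\infty$ for $h=\infty$. We write $G$ for the standard normal distribution function, and $\sim$ means that the ratio of the two sides tends to $1$. The next theorem is our main result. It is proved in Section \ref{s-proof}.

\begin{theorem}\label{t-vas}
In the Vasicek model, for every $r\in\mathbb R$ and $h\in[0,\infty]$, $K_h(r)<\infty$ if and only if $\gamma>\gamma_A$. Let $\eps\downarrow0$ along a sequence, and let $h=h(\eps)\in[0,\infty]$. The following hold locally uniformly in $r$.

\noindent $i)$ If $z_q\to z\in(-\infty,+\infty]$, then
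$$
K_h(r)\sim c_0\,\phi(r)\,G(z)^{1-\alpha}\,\e^{(\gamma_C-\gamma_A)h}\,\eps^{\alpha-1}.
$$
$ii)$ If $z_q\to-\infty$ and $z_1\to+\infty$, then
$$
K_h(r)\sim\phi(r)\Big(\frac{H(1/\rho)}{s\sqrt{2\pi}}\Big)^{\rho}\eps^{-\rho(2-\rho)}.
$$
$iii)$ If $z_1\to z\in[-\infty,+\infty)$, then
$$
K_h(r)\sim c_\infty\,\phi(r)\,G(-z)\,\eps^{-1}.
$$
\end{theorem}

\begin{remark}\label{r-excl}
Every sequence has a subsequence that falls under one of the three cases. The cases exclude one another, because $z_1-z_q\ge c\sqrt L$ for $0<h<\infty$. We have no closed form for $c_\infty$ or $H$.
\end{remark}

\begin{corollary}
In the Vasicek model \eqref{exponent} holds. If $\eps\downarrow0$ and $\limsup h/h_*<(1-\alpha)^2$, then
$$
K_h(r)/K_0(r)\sim\e^{(\gamma_C-\gamma_A)h}.
$$
If $\eps\downarrow0$ and $h=h_*+y\theta^{-2}\sqrt{8L}$ with a fixed $y\in\mathbb R$, then
$$
K_h(r)/K_\infty(r)\to G(y).
$$
\end{corollary}

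\noindent\textbf{Proof} Theorem \ref{t-vas} gives \eqref{exponent} away from the two transition points, and at these points we use the monotonicity of $K_h$ in $h$. In the second claim $z_q\to+\infty$, and in the third $z_1\to-y$. The cases $h=0$ and $h=\infty$ are covered by $i)$ and $iii)$. $_\square$

\section{Analytical tools}

Here $0<\eps\le1$, and the constants $c,C$ depend only on $a,b,\sigma,\alpha$. We abbreviate $\Kb=\Kb_h$ and $k=K_h/\phi$.

\begin{lemma}\label{l-r}
For all $h\in[0,\infty]$, $r\in\mathbb R$ and $t\ge0$,
$$
k(r)\ge c\e^{-\kappa|r|}\Kb,\quad|k(r)-\Kb|\le C\e^{2\kappa|r|},\quad\E^rS_t\le C(1+t)\phi(r)\e^{\kappa|r|}.
$$
\end{lemma}

\noindent\textbf{Proof} The short-rates started at $r$ and at $0$ with the same $W$ differ by $r\e^{-bt}$. By \eqref{fact}, the corresponding processes $X$ satisfy
\begin{equation}\label{shift}
X_t^r/\phi(r)=\exp(-\kappa r\e^{-bt})\,X_t^0/\phi(0).
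\end{equation}
Hence $k(r)/k(0)$ lies between $\e^{-\kappa|r|}$ and $\e^{\kappa|r|}$. The same is true with $\E^rS_t/\phi(r)$ in place of $k(r)$. Since $\Kb=\int k\phi\,d\nu$, and $\E^\nu S_t\le C(1+t)$ by \eqref{blocks}, the first and the third bound follow.

By \eqref{shift} and H\"older's inequality,
$$
|k(r)-k(0)|\le\kappa|r|\e^{\kappa|r|}\phi(0)^{-1}\E^0\|\e^{-b\cdot}X\| .
$$
The expectation is at most the value $K_\infty(0)$ for the discount factor $\gamma_A+b$, which is a finite constant. So $|k(r)-k(0)|\le C\e^{2\kappa|r|}$. Integrating against $\phi\,d\nu$ we get $|\Kb-k(0)|\le C$, and the second bound follows. $_\square$

\smallskip
In the rest of this section $h\le2h_*$. We put
$$
\zeta=\log(\Kb M_h),\qquad\Xi=\sup_{t\le1}|r_t|+|r_h|,\qquad\eta=(1+h)(\eps+1/\Kb).
$$
By \eqref{rough}, $\eta\to0$ as $\eps\downarrow0$. Under $\Pb^\nu$ each exponential moment of $\Xi$ is bounded uniformly in $h$. Solving the linear equation for $r_t$, we also see that
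\begin{equation}\label{drift}
\begin{gathered}
\text{adding $Dt$ to $W_t$ changes $r_t$ by at most $\sigma|D|/b$}\\
\text{and $\log X_t$ by at most $\theta|D|t$.}
\end{gathered}
\end{equation}
In this model $X$ is a continuous functional of $(r_0,W)$. Therefore \eqref{DP}, \eqref{sand} and the estimates below hold for every frozen $(r,\omega)$.

\begin{lemma}\label{l-loc}
We have
\begin{gather}
S_1\ge c\e^{-C\Xi},\qquad Z\ge c\e^{\zeta-C\Xi},\qquad|Z\e^{-\zeta}-\phi(r_0)|\le C\eta\e^{C\Xi},\label{Z}\\
\big|w-U\big(X\chi_{[0,h]},\phi(r_0)\e^\zeta\big)\big|\le C\eta\,\e^{\zeta+C\Xi}.\label{loc}
\end{gather}
\end{lemma}

\noindent\textbf{Proof} The first bound follows from $S_1\ge\min_{t\le1}X_t$. By \eqref{fact},
$$
Z=\phi(r_0)\e^{\zeta}\e^{-\eps h}k(r_h)/\Kb,
$$
and Lemma \ref{l-r} gives the rest of \eqref{Z}. It also gives \eqref{loc} for $h=0$. For $h>0$ let
$$
\tilde w=\sup_x\E\Big(\int_0^hX_tx_t^\alpha dt+\Big(1-\int_0^hx_tdt\Big)^\alpha X_{2h}K_h(r_{2h})\,\Big|\,\F_h\Big).
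$$
We use \eqref{DP} with $\delta=2h$, noting that $\int_0^hx_tdt$ is $\F_{2h}$-measurable. Plans that vanish on $(h,2h]$ give $w\ge\tilde w$. For any plan, the payoff collected on $(h,2h]$ is at most $\|X\chi_{(h,2h]}\|$, and the budget left at time $2h$ is at most that left at time $h$. So, by Lemma \ref{l-r},
$$
0\le w-\tilde w\le X_h\E^{r_h}S_h\le C(1+h)\Kb^{-1}\e^{\zeta+C\Xi}.
$$
Put $M'=M_{2h}/M_h$. Then
$$
X_{2h}K_h(r_{2h})=\phi(r_0)\e^\zeta M'\cdot\big(\e^{-2\eps h}k(r_{2h})/\Kb\big).
$$
Replacing the last bracket by $1$ turns $\tilde w$ into $U(X\chi_{[0,h]},\phi(r_0)\e^\zeta)$. Indeed, frozen plans are adapted to $W^h$, the variable $M'$ is $M_h$ computed from $W^h$, and in the definition of $U$ nothing is gained by consuming after $\xi$ has vanished. By Lemma \ref{l-r} the replacement causes an error of at most
$$
\phi(r_0)\e^\zeta\Big(2\eps h+C\Kb^{-1}\E\big(M'\e^{2\kappa|r_{2h}|}\big|\F_h\big)\Big).
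$$
The density $M'$ only replaces $a$ by $a+\sigma\theta$ on $[h,2h]$, so the last expectation is at most $C\e^{2\kappa|r_h|}$. $_\square$

\smallskip
The next two lemmas serve for the middle phase. Put
$$
f(\beta,y)=(1+\e^y)^{q-1}\,\E^\nu\Big(U\big(Y^{(\beta)},\phi(r_0)\e^y\big)^{1-q}\Big),
$$
$$
j_\beta(y)=\e^{(\beta-1)y}(1+\e^y)^{1-q},\qquad\Delta=\min\{\beta-1,q-\beta\}.
$$
Thus $qH(\beta)=\int f(\beta,y)j_\beta(y)dy$ and $j_\beta(y)\le\e^{-\Delta|y|}$.

\begin{lemma}\label{l-f}
The function $f$ extends to a continuous, strictly positive function on $[1,q]\times[-\infty,\infty]$, with $f(1,-\infty)=qc_\infty$. For $1<\beta<q$,
$$
c/\Delta\le H(\beta)\le C/\Delta,\qquad|H'(\beta)|\le C/\Delta^2 .
$$
\end{lemma}

\noindent\textbf{Proof} By homogeneity, $f(\beta,y)$ is the moment of order $1-q$ of
\begin{equation}\label{Unorm}
U\Big(\frac{Y^{(\beta)}}{1+\e^y},\ \frac{\phi(r_0)}{1+\e^{-y}}\Big).
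\end{equation}
By \eqref{decay}, \eqref{U} and \eqref{drift}, this variable is a.s. finite and continuous in $(\beta,y)\in[1,q]\times[-\infty,\infty]$. It is at least
$$
\tfrac12\min\{\|Y^{(\beta)}\|,\phi(r_0)\}\ge c\exp\big(-C\sup_{t\le1}|r_t|\big).
$$
Dominated convergence gives the first claim, and so $c\le f\le C$. The function $j_\beta$ is comparable to $\e^{(\beta-1)y}$ for $y\le0$ and to $\e^{-(q-\beta)y}$ for $y\ge0$. This gives the bounds on $H$.

For the derivative we must also control the dependence of $f$ on $\beta$. By \eqref{fact}, $Y_t^{(\beta)}$ decreases in $\beta$, and by \eqref{drift} its derivative in $\beta$ is at most $\theta^2tY_t^{(\beta)}$ in absolute value. By \eqref{U}, the logarithm of \eqref{Unorm} is therefore Lipschitz in $\beta$, with derivative at most $\theta^2T_\beta$ in absolute value, where
$$
T_\beta=\|tY^{(\beta)}_t\|\big/\|Y^{(\beta)}\| .
$$
Let $T$ be the supremum of the times $t$ with $Y_t^{(1)}\ge\e^{-\theta^2t/4}$. By \eqref{fact} and Gaussian tail bounds on unit intervals, $\Pb^\nu(T>n)\le C\e^{-cn}$. Splitting the norm at $T$ gives $T_\beta\le T+C/\|Y^{(\beta)}\|$, so $T_\beta$ is bounded in $L^2(\Pb^\nu)$. By the Schwarz inequality, $f$ is Lipschitz in $\beta$, uniformly in $y$. Hence $H$ is locally Lipschitz, and its derivative (understood almost everywhere) satisfies
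$$
|H'(\beta)|\le C\int(1+|y|)\e^{-\Delta|y|}dy\le C/\Delta^2.\qquad_\square
$$

\begin{lemma}\label{l-bridge}
Let $\eps\downarrow0$ and $h\to\infty$ with $1\le h\le2h_*$. Suppose that $\beta:=\frac12+s^{-2}\log\Kb$ stays in $[1,q]$. Then the function
$$
f_\eps(y)=(1+\e^y)^{q-1}\E^\nu(w^{1-q}\,|\,\zeta=y)
$$
satisfies
$$
f_\eps(y)\le C\e^{C|y|/h}\quad(y\in\mathbb R),\qquad\sup_{|y|\le s}|f_\eps(y)-f(\beta,y)|\to0 .
$$
\end{lemma}

\noindent\textbf{Proof} The condition $\zeta=y$ says that $\theta W_h=y-(\beta-1)s^2$. We realize the conditional law as a Brownian bridge,
$$
W_t=B_t+Dt\quad(t\le h),\qquad D=\frac y{\theta h}-(\beta-1)\theta-\frac{B_h}h,
$$
where $B$ is a Brownian motion independent of $r_0$. By \eqref{drift}, for each fixed $p>0$ we then have $\E\e^{p\Xi}\le C_p\e^{C_p|y|/h}$. By \eqref{sand} and \eqref{Z},
\begin{equation}\label{dom}
w/(1+\e^y)\ge c\e^{-C\Xi}.
\end{equation}
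This proves the first claim.

For the second claim, by compactness and the continuity of $f$, it suffices to consider sequences with $|y|\le s$ and $(\beta,y)\to(\beta_0,y_0)\in[1,q]\times[-\infty,\infty]$. Then $D\to-(\beta_0-1)\theta$ a.s. Let $Y^{(\beta_0)}$ be computed from $B$. By \eqref{drift},
$$
\sup_{0<t\le h}t^{-1}\big|\log X_t-\log Y^{(\beta_0)}_t\big|\to0\qquad\text{a.s.}
$$
By \eqref{decay} and dominated convergence, $X\chi_{[0,h]}\to Y^{(\beta_0)}$ in $L^q(0,\infty)$ a.s. It follows from \eqref{U} and \eqref{loc} that $w/(1+\e^y)$ converges in probability to the variable \eqref{Unorm} taken at $(\beta_0,y_0)$. By \eqref{dom} its powers of order $1-q$ are uniformly integrable. So $f_\eps(y)\to f(\beta_0,y_0)$. $_\square$

\section{Proof of Theorem \ref{t-vas}}\label{s-proof}

Formula \eqref{shift} holds for every $\gamma$ and shows that $K_h(r)$ and $\Kb$ are finite together. So the first claim follows from Theorem \ref{t-id}. Since $\Kb\to\infty$, Lemma \ref{l-r} gives $K_h(r)\sim\phi(r)\Kb$ locally uniformly in $r$. It remains to study $\Kb$.

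In Steps 1--3 we assume that $h\le2h_*$. Put
$$
\hat z_p=s^{-1}\log\Kb-(p-\tfrac12)s,
$$
with $\hat z_p=+\infty$ for $h=0$. It is enough to prove the claims along subsequences on which $s$, $\hat z_1$ and $\hat z_q$ have limits in $[-\infty,\infty]$. On such a subsequence one of the hypotheses $i)$--$iii)$ holds with $\hat z_p$ in place of $z_p$. We show in each case that the same hypothesis then holds for $z_p$, with the same limit, and that its conclusion is true. By Remark \ref{r-excl} this suffices.

\smallskip\textbf{Step 1.} Let $\hat z_q\to z>-\infty$. Let $\Pb_q$ be the law under which $r_0$ has the law $\nu$ and $W$ is an independent Brownian motion with drift $-(q-1)\theta$. Its density with respect to $\Pb^\nu$ on $\F_h$ is $M_h^{1-q}\e^{-q(q-1)s^2/2}$. So \eqref{id} becomes
\begin{equation}\label{tilt}
q\eps\Kb^q=\e^{q(q-1)s^2/2}\,\E_q(w\e^{-\zeta})^{1-q}.
\end{equation}
Under $\Pb_q$, the variable $\zeta$ is Gaussian with variance $s^2$, it is independent of $r_0$, and $\Pb_q(\zeta>0)=G(\hat z_q)$. If $s$ is bounded, then $\zeta\to+\infty$ in probability. If $s\to\infty$, then $|\zeta|\to\infty$ in probability. The variables $S_h$ are tight by \eqref{decay}, and $\Xi$ has bounded exponential moments by \eqref{drift}.

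Now apply \eqref{sand} and \eqref{Z}. On $\{\zeta>0\}$ we get $w\e^{-\zeta}-\phi(r_0)\to0$ in probability. The event $\{\zeta\le0\}$ matters only if $s\to\infty$, and on it $w\e^{-\zeta}\ge S_1\e^{-\zeta}\to\infty$ in probability. In all cases $(w\e^{-\zeta})^{1-q}\le C\e^{C\Xi}$. Therefore
$$
\E_q(w\e^{-\zeta})^{1-q}\to G(z)\int\phi^{1-q}d\nu=G(z)\e^{q(q-1)\theta^2/(4b)}=qc_0^qG(z).
$$
Since $(q-1)s^2/2=(\gamma_C-\gamma_A)h$, \eqref{tilt} gives the formula in $i)$. In particular $\log\Kb=L/q+(q-1)s^2/2+O(1)$. If $s\to\infty$, this shows that $z_q-\hat z_q\to0$. If $s$ is bounded, both $z_q$ and $\hat z_q$ tend to $+\infty$.

\smallskip\textbf{Step 2.} Let $\hat z_1\to z<+\infty$. Since $\Kb\to\infty$, we have $s\to\infty$. Under $\Pb^\nu$, $|\zeta|\to\infty$ in probability, $\Pb^\nu(\zeta<0)=G(-\hat z_1)$, and $S_h\to\|Y^{(1)}\|$ a.s. By \eqref{Z}, in probability, $Z\to0$ on $\{\zeta<0\}$ and $Z\to\infty$ on $\{\zeta>0\}$. Moreover $w^{1-q}\le S_1^{1-q}\le C\e^{C\Xi}$. Hence \eqref{sand} and \eqref{id} give
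$$
q\eps\Kb=\E^\nu\|Y^{(1)}\|^{1-q}\chi_{\{\zeta<0\}}+o(1).
$$
Here $\{\zeta<0\}=\{W_h/\sqrt h<-\hat z_1\}$. This event is asymptotically independent of each $\F_T$, since $W_h$ may be replaced in it by $W_h-W_T$. Approximating $\|Y^{(1)}\|^{1-q}$ in $L^1$ by $\F_T$-measurable variables, we get $\eps\Kb\to c_\infty G(-z)$. This is the formula in $iii)$. It also gives $\log\Kb=L+O(1)$, so $z_1-\hat z_1\to0$.

\smallskip\textbf{Step 3.} Let $\hat z_q\to-\infty$ and $\hat z_1\to+\infty$. With $\beta$ as in Lemma \ref{l-bridge} we have $\hat z_p=(\beta-p)s$. So eventually $1<\beta<q$, and both $\Delta s$ and $s$ tend to infinity. Under $\Pb^\nu$ the law of $\zeta$ is $\mathcal N((\beta-1)s^2,s^2)$, and $\Kb=\e^{(\beta-1/2)s^2}$. Conditioning on $\zeta$ in \eqref{id}, we obtain
$$
q\eps=\frac{\e^{-\beta^2s^2/2}}{s\sqrt{2\pi}}\int_{\mathbb R}f_\eps(y)\e^{-y^2/(2s^2)}j_\beta(y)dy .
$$
Let $A=\sqrt{s/\Delta}$, so that $A/s\to0$ and $A\Delta\to\infty$. By Lemmas \ref{l-f} and \ref{l-bridge}, the difference $f_\eps(y)\e^{-y^2/(2s^2)}-f(\beta,y)$ is uniformly bounded on $\mathbb R$ and tends to $0$ uniformly on $[-A,A]$. Since $j_\beta(y)\le\e^{-\Delta|y|}$, the integral equals $qH(\beta)+o(1/\Delta)\sim qH(\beta)$. Thus
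$$
\lambda:=\frac{\beta^2s^2}2-L=\log\frac{H(\beta)}{s\sqrt{2\pi}}+o(1)=-\log(\Delta s)+O(1)=O(\log s).
$$
On the other hand $L=s^2/(2\rho^2)$, so $2\lambda=s^2(\beta-1/\rho)(\beta+1/\rho)$. Hence
$$
\beta-1/\rho=O(s^{-2}\log s)=o(1/s)=o(\Delta).
$$
Since $z_p=s(1/\rho-p)(1/\rho+p)/(2p)$, it follows that $z_q\to-\infty$ and $z_1\to+\infty$. By Lemma \ref{l-f}, $H(\beta)\sim H(1/\rho)$. Finally, $s^2(\beta-1/\rho)=\rho\lambda+o(1)$, and so
$$
\log\Kb=(\beta-\tfrac12)s^2=\rho(2-\rho)L+\rho\lambda+o(1).
$$
This is the formula in $ii)$.

\smallskip\textbf{Step 4.} Let $2h_*\le h\le\infty$. Then $z_1\to-\infty$. We have already shown that $\eps\Kb_{2h_*}\to c_\infty$. By \eqref{id} and dominated convergence, $\eps\Kb_\infty=q^{-1}\E^\nu S_\infty^{1-q}\to c_\infty$. Since $\Kb_{2h_*}\le\Kb_h\le\Kb_\infty$, the proof is complete. $_\square$

\section{Invariant interval model}

We now reuse the letters $a,b,\kappa,\sigma$ for the second example of \cite{Syn},
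\begin{equation}\label{int}
dr_t=\kappa\Big(\frac{a+b}2-r_t\Big)dt+\sigma(r_t-a)(b-r_t)dW_t,
\end{equation}
where $\kappa,\sigma>0$ and $\mathcal O=(a,b)$ is bounded. Put
$$
\Lambda(u)=\lim_{t\to\infty}\frac1t\log\E^r\e^{uR_t},\qquad\Psi(p)=\Lambda(\alpha(1-p))+(p-1)\Lambda(\alpha).
$$
Lemma \ref{l-spec} below shows that the limit exists and does not depend on $r$. We write $\asymp$ when a ratio is bounded above and below by positive constants.

\begin{theorem}\label{t-int}
In the model \eqref{int}, for every $r\in\mathcal O$ and $h\in[0,\infty]$, $K_h(r)<\infty$ if and only if $\gamma>\gamma_A:=\Lambda(\alpha)$. If $\eps\downarrow0$ and $h/\log(1/\eps)\to\tau\in[0,\infty)$, then
\begin{equation}\label{gen}
\frac{\log K_h(r)}{\log(1/\eps)}\to\min_{1\le p\le q}\frac{1+\tau\Psi(p)}p .
\end{equation}
Moreover, the number $\tau_*=\big(\gamma_A-\alpha\frac{a+b}2\big)^{-1}$ is positive and finite, and $K_h(r)/K_\infty(r)$ tends to $0$ if $\tau<\tau_*$ and to $1$ if $\tau>\tau_*$.
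\end{theorem}

The proof rests on the following lemma.

\begin{lemma}\label{l-spec}
The function $\Lambda$ is real-analytic and strictly convex, and $\Lambda'(0)=(a+b)/2$. For each fixed $u$,
\begin{equation}\label{mgf}
\E^r\e^{uR_t}\asymp\e^{\Lambda(u)t}\qquad\text{uniformly in $r$ and $t$.}
\end{equation}
Hypotheses \textbf{(H.1)} and \textbf{(H.2)} hold with $\gamma_A=\Lambda(\alpha)$. There is a continuous $\phi>0$ on $[a,b]$ such that $|K_h(r)-\phi(r)\Kb_h|\le C$ for all $r$, $h$ and $\eps\in(0,1]$.
\end{lemma}

\noindent\textbf{Proof} Extend the coefficients from $[a,b]$ to smooth functions on $\mathbb R$, bounded together with all derivatives, so that the diffusion coefficient has no new zeros. Its zeros $a,b$ are simple, and the drift does not vanish there. So the parabolic H\"ormander condition holds everywhere, and there is a jointly smooth transition density \cite{IK}. The interval $[a,b]$ is invariant. By the Arzel\`a--Ascoli theorem, the transition operators are compact on $C([a,b])$ for $t>0$. Compactness of a $C_0$-semigroup survives a bounded perturbation of its generator \cite[Section 3.1]{Paz}. Hence the operators $P_t^ug(r)=\E^r\e^{uR_t}g(r_t)$ are compact too. They map non-zero non-negative functions to strictly positive ones, because the process enters $(a,b)$ at once and is non-degenerate there.

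By the Krein--Rutman theorem \cite[Section 19]{Dei}, the spectral radius of $P_1^u$ is an algebraically simple, strictly dominant eigenvalue. It has an eigenfunction $\phi_u>0$ and a probability eigenmeasure $\nu_u$. By simplicity these are eigenvectors for every $t$. This gives \eqref{mgf}, with $\e^{\Lambda(u)}$ equal to the spectral radius, and \textbf{(H.1)} with $\nu=\nu_\alpha$. Hypothesis \textbf{(H.2)} is trivial here.

The map $u\mapsto P_1^u$ is analytic in the operator norm, so its simple isolated eigenvalue is analytic \cite[Chapter VII]{Kato}. By H\"older's inequality $\Lambda$ is convex. The process started in an open subinterval stays in it up to time $t$ with probability at least $c\e^{-Ct}$, with constants depending on the subinterval and the starting point. So $\Lambda(u)/u$ tends to $b$ and to $a$ as $u\to+\infty$ and $u\to-\infty$. Being analytic, convex and not affine, $\Lambda$ is strictly convex. Integrating \eqref{int} gives
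\begin{equation}\label{lln}
R_t/t\to(a+b)/2\qquad\text{a.s.}
\end{equation}
By Jensen's inequality $\Lambda(u)\ge u(a+b)/2$, with equality at $0$. This identifies $\Lambda'(0)$.

Let $\phi=\phi_\alpha$, normalized by $\int\phi\,d\nu=1$, and let $\eps\in(0,1]$. The function $K_h$ is bounded, since $K_\infty(r)\le C\sum_n\E^rX_n$. Lemma \ref{l-dp} with $\delta=1$ gives
$$
K_h=g+\e^{-\gamma}P_1^\alpha K_h,\qquad0\le g(r)\le\E^rS_1\le C .
$$
Hence $K_h=\sum_{n\ge0}\e^{-\gamma n}P_n^\alpha g$ and $\Kb_h=\sum_{n\ge0}\e^{-\eps n}\int g\,d\nu$. By strict dominance, the measures $\e^{-\gamma_An}P_n^\alpha(r,\cdot)$ converge to $\phi(r)\nu$ in total variation, geometrically and uniformly in $r$. The last claim follows. $_\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{t-int}} We have just seen that $K_h$ is finite for $\eps>0$. For $\eps\le0$, deterministic plans and \eqref{mgf} give $K_h(r)=\infty$.

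Let $\eps\downarrow0$ and $L=\log(1/\eps)$. By Lemma \ref{l-spec} and \eqref{rough}, $K_h(r)\sim\phi(r)\Kb$ uniformly in $r$, where $\Kb=\Kb_h$. So it suffices to study $\Kb$. With $\zeta=\log(\Kb X_h)$ we have $Z\asymp\e^\zeta$. Note also that $\Psi$ is convex, $\Psi(1)=0$, and
$$
\Psi'(1)=\Lambda(\alpha)-\alpha\Lambda'(0)=1/\tau_*>0
$$
by the strict convexity of $\Lambda$. Formula \eqref{gen} for $\tau=0$ follows from the case $\tau>0$, by the monotonicity in $h$ and the lower bound in \eqref{rough}. So let $\tau>0$. Then $h\to\infty$ and $\eps h\to0$, and therefore $S_h\ge c$ and $\E^\nu X_h^{1-p}\asymp\e^{h\Psi(p)}$.

\smallskip\textbf{Step 1.} For $p\in[1,q]$, \eqref{sand} gives $w^{1-q}\le S_h^{p-q}Z^{1-p}\le C\e^{(1-p)\zeta}$. By \eqref{id}, $\eps\Kb^p\le C\e^{h\Psi(p)}$. This is the upper bound in \eqref{gen}.

\smallskip\textbf{Step 2.} By \eqref{rough} we may pass to a subsequence on which $L^{-1}\log\Kb$ has a finite limit $\lambda$. Let $p$ minimize $\tau\Psi(p)-\lambda p$ on $[1,q]$, and put $y=\lambda-\tau\Psi'(p)$. If $y>0$ then $p=q$, and if $y<0$ then $p=1$. In every case
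\begin{equation}\label{kkt}
(p-1)y=(q-1)y^+ .
\end{equation}
Let $u=\alpha(1-p)$, and let $\Pb_p$ have a density proportional to $\e^{uR_h}$ with respect to $\Pb^\nu$. By the Markov property and \eqref{mgf}, for each real $\delta$,
$$
\E_p\e^{\delta R_t}\le C_\delta\e^{t(\Lambda(u+\delta)-\Lambda(u))},\qquad t\le h .
$$
Fix $\vartheta>0$. Chebyshev's inequality, with small $\delta$ of both signs, shows that $\Pb_p(|R_t-t\Lambda'(u)|>\vartheta h)$ is exponentially small in $h$, uniformly in $t\le h$. We sum over integer $t$ and use the boundedness of $r_t$. Since $\alpha\Lambda'(u)-\gamma_A=-\Psi'(p)$, we get
$$
h^{-1}\sup_{t\le h}|\log X_t+t\Psi'(p)|\to0\qquad\text{in $\Pb_p$-probability.}
$$
As $\Psi'(p)>0$, it follows that $L^{-1}\log S_h\to0$ and $\zeta/L\to y$ in $\Pb_p$-probability. By \eqref{sand}, $L^{-1}\log w\to y^+$ in the same sense. Now \eqref{id} and \eqref{kkt} give
$$
q\eps\Kb^p=\E^\nu X_h^{1-p}\cdot\E_p\big(\e^{(p-1)\zeta}w^{1-q}\big)\ge\e^{h\Psi(p)-o(L)}.
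$$
Hence $\lambda\ge(1+\tau\Psi(p))/p$, and \eqref{gen} is proved.

\smallskip\textbf{Step 3.} Let $Y_t=\e^{-\gamma_At+\alpha R_t}$. By \eqref{lln}, $t^{-1}\log Y_t\to-1/\tau_*$ a.s., so $\|Y\|<\infty$ a.s. By \eqref{id} and bounded convergence,
$$
q\eps\Kb_\infty\to\E^\nu\|Y\|^{1-q}>0 .
$$
If $\tau>\tau_*$, then $Z\le CY_h/\eps\to0$ a.s. So $w\to\|Y\|$ by \eqref{sand}, and $q\eps\Kb_h$ has the same limit. If $0\le\tau<\tau_*$, then $(1+\tau\Psi(p))/p$ equals $1$ at $p=1$ and has a negative derivative there. The limit in \eqref{gen} is then smaller than $1$, so $\Kb_h/\Kb_\infty\to0$. $_\square$

\begin{remark}
By \eqref{mgf}, in the model \eqref{int} the function $N$ is finite exactly when $\gamma>\gamma_C:=\Lambda(\alpha q)/q$. Let $\mathbb Q$ have the density $Y_t\phi(r_t)/\phi(r_0)$ on $\F_t$, and let $D_q$ denote the long-run R\'enyi divergence of order $q$ per unit of time. Then
$$
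\gamma_C-\gamma_A=\alpha D_q(\mathbb Q\,\|\,\Pb),\qquad\Psi(q)/q=\alpha D_q(\Pb\,\|\,\mathbb Q).
$$
For small $\tau$ the minimum in \eqref{gen} is attained at $p=q$, so $\Psi(q)/q$ is the rate at which a forecast gains value. The bond market and the forecast are thus measured by the same divergence, taken in opposite directions. In the Vasicek model the two directions agree, which explains the factor $\e^{(\gamma_C-\gamma_A)h}$ in Theorem \ref{t-vas}. For the role of R\'enyi divergences in betting with power utility see \cite{BLP}.
\end{remark}

\end{document}
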